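# PAC Learning of Quantum Measurement Classes without Risk Estimation: A Separation and a Littlestone Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of binary classifiers on classical data is PAC learnable exactly when the risks of all its members can be estimated simultaneously. We ask whether this holds for classes of quantum measurements (POVMs), allowing the estimator any joint measurement of the training set. It does not. We encode the thresholds on the integers by pure states and commuting POVMs so that the class is properly and agnostically learnable from $O(\epsilon^{-2}\log\frac{1}{\epsilon\delta})$ samples. Yet no estimator, on any number of samples, has smaller worst-case uniform error than the constant guess $1/2$. Thresholds are the only obstruction: learning implies estimation in every encoding of every restriction of a Boolean class if and only if the class has finite Littlestone dimension. Finally, for improper learners the implication fails even when every state is a feature. Stabilizer-state measurements are improperly learnable with a sample size independent of the number of qubits, while proper learning and estimation need linearly many samples.

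## 1 INTRODUCTION

The classical theory of binary classification rests on one method: estimate the risk of every concept, then return the concept with the smallest estimate. Whenever a class is learnable at all, these estimates converge uniformly. Is the same true when the data are quantum states and the concepts are measurements? If one estimator fails, must a better one exist? Which property of the class decides the matter? This work answers these questions.

**Learning and estimating from quantum data:** In the model of [Heidari et al., 2021, Padakandla and Magner, 2022], a feature $x$ reaches the learner as a physical state $\rho_x$ with a classical label. The learner must select a nearly optimal POVM from a given class. The ERM-Q rule of [Padakandla and Magner, 2022] does so by making empirical risks converge uniformly on each compatible subclass. Their Remark 5 observes that samples might be reused more fully.

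We take this to its limit and call a class *estimable* if some joint measurement of the training set estimates all its risks. Any variant of empirical risk minimization (ERM) that is justified by uniform convergence needs this property. We prove three results.

- A properly learnable class need not be estimable, even if it is a single compatible class (Thm. 1).
- Proper learnability implies estimability when a sequential complexity of the class vanishes (Thm. 2). With Thm. 1, this gives an exact dichotomy (Cor. 1).
- Improper learnability implies neither estimability nor proper learnability, even when all states are features (Thm. 3).

**Challenges in separating the two tasks:** An estimator can use the learner as a subroutine. It mixes the unknown data with samples from its current guess, with the labels of the latter flipped. The learner then returns a concept on which the guess is most wrong. A separation must survive any fixed number of these corrections.

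Our construction uses secret sharing. A feature is a long string. Copies of one feature leave some symbol hidden, but samples of two *different* features reveal their entire common prefix. The learner needs that prefix only when it must separate two features, which is exactly when it can obtain it.

**Prior Work:** Related work falls into two groups. The first concerns POVM classes. [Magner and Padakandla, 2023] shows that the plain empirical risk can fail to converge for a learnable class. It proposes a denoised empirical risk as a universal remedy, on which [Das and Magner, 2026] builds. [Heidari and Szpankowski, 2024] estimates risks by classical shadows. Thm. 1 applies to all these estimators and to every other one (see Rem. 2).

For finite classes, estimation is shadow tomography [Aaronson, 2018], which now has dimension-free polylogarithmic bounds [Jeronimo et al., 2026, Grewal et al., 2026]. [Fanizza et al., 2024] treats risk minimization and risk estimation as distinct tasks and gives upper bounds for each. We know of no earlier learnable POVM class that is not estimable. Thm. 2 adapts the reduction from shadow tomography to search via online learning [Aaronson, 2018, Bădescu and O'Donnell, 2021].

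The second group is classical. Learning without uniform convergence is known for general losses [Shalev-Shwartz et al., 2010]. The closest result is [Hopkins et al., 2023], which separates PAC learning from uniform estimation under a prescribed family of marginals. That work already uses the event that some coordinate is corrupted in every sample. Here every distribution of feature-label pairs is allowed, and that device alone fails (Ex. 1). The secret sharing is in the spirit of [Blakley, 1979] and of conditional disclosure of secrets [Gertner et al., 2000].

**Notation:** We let $[n]\triangleq\{1,\dots,n\}$ and $\mathcal Y\triangleq\{-1,+1\}$. Hilbert spaces are separable, and $\mathcal D(\mathcal H)$ is the set of density operators on $\mathcal H$. A $\mathcal Y$-POVM is a pair $\mathcal M=\{M_+,M_-\}$ of positive operators summing to $I$.

## 2 MODEL, PROBLEM STATEMENT

Fix a feature set $\mathcal X$, a known family $(\rho_x\in\mathcal D(\mathcal H):x\in\mathcal X)$ and a class $\mathcal C$ of $\mathcal Y$-POVMs. A training sample is a system in state $\rho_X$ together with a label $Y$. The pair $(X,Y)$ has an arbitrary unknown distribution $p$, and samples are independent. Under the 0-1 loss, the risk of $\mathcal M$ is

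$$l_p(\mathcal M)=\tfrac12\big(1-\langle p,f_{\mathcal M}\rangle\big),\qquad f_{\mathcal M}(x)\triangleq\operatorname{tr}\big(\rho_x(M_+-M_-)\big),\qquad \langle p,f\rangle\triangleq\mathbb E_p\{Yf(X)\}.\tag{1}$$

**Defn 1.** *$\mathcal C$ is learnable with sample complexity $N(\epsilon,\delta)$ if, for all $\epsilon,\delta>0$, some measurement on $N(\epsilon,\delta)$ samples outputs $\mathcal M\in\mathcal C$ such that, for every $p$, $l_p(\mathcal M)\le\inf_{\mathcal C}l_p+\epsilon$ with probability at least $1-\delta$. It is improperly learnable if the output may be a classical description of any $\mathcal Y$-POVM.*

**Defn 2.** *A risk estimator is a measurement on the samples whose outcome is a function $\hat l:\mathcal C\to\mathbb R$. $\mathcal C$ is estimable with sample complexity $N'(\epsilon,\delta)$ if, for all $\epsilon,\delta>0$, some risk estimator on $N'(\epsilon,\delta)$ samples satisfies, for every $p$, $\sup_{\mathcal C}|\hat l-l_p|\le\epsilon$ with probability at least $1-\delta$.*

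Every estimable class is learnable, and we ask about the converse. To compare with the classical theory, we consider POVMs that act like a given function class followed by a fixed amount of noise.

**Defn 3.** *Let $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ and $0\le\eta<\frac12$. An $\eta$-encoding of $\mathcal F$ consists of states $(\rho_x:x\in\mathcal X)$ and POVMs $(\mathcal M^c:c\in\mathcal F)$ with $f_{\mathcal M^c}=(1-2\eta)c$. That is, measuring $\rho_x$ with $\mathcal M^c$ gives $c(x)$ with probability exactly $1-\eta$.*

The *thresholds* on $\mathbb N$ are the functions $c_\theta$, $\theta\in\mathbb N\cup\{\infty\}$, with $c_\theta(x)=+1$ if and only if $x\ge\theta$. In a $0$-encoding of the thresholds, distinct features are orthogonal, so the classical theory applies and the class is estimable. We show that this can fail for every $\eta>0$.

**Ex. 1.** *Let features be strings of length $T$ in lexicographic order, and let a sample show $x$ with each symbol erased independently with probability $\eta$. If $T\gg\eta^{-n}$, then with high probability some position is erased in all $n$ samples. This defeats estimation. It also defeats learning: if two strings that differ only in the last symbol carry opposite labels, a separating threshold must contain the missing symbol.*

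## 3 AN ENCODING OF THRESHOLDS AND A PAIRWISE LEARNING RULE

We repair Ex. 1 by leaving a share of each erased symbol in its place.

**Ex. 2.** *Let $x=(x_1,x_2)$, where $x_2$ lies in a finite field $K$ and $x_1\in K^2$. When only $x_1$ is erased, show $x_2$ and the line through $x_1$ with slope $x_2$. All such samples of $x$ show the same line, so $x_1$ stays hidden. A sample of $(x_1,x_2')$ with $x_2'\ne x_2$ shows a second line, and the two lines meet at $x_1$.*

### 3.1 Feature States

Fix $\eta\in(0,\frac12)$ and $T\in\mathbb N$. Let $K_T$ be the field with $2^{T^2}$ elements. For $t=T,T-1,\dots,1$, let

$$\Sigma_t\triangleq\bigotimes_{s=t+1}^{T}K_t^2,$$

and let $K_{t-1}$ be the field with $|\Sigma_t|$ elements. The tensor product is over $K_t$, and the empty product gives $\Sigma_T=K_T$.

Then $|K_t|\ge2^{T^2}$, and $|K_t|\ge|\Sigma_s|$ for $s>t$. For each $s>t$, fix an injection $\iota_{ts}:\Sigma_s\to K_t$ and put $u_{ts}(a)\triangleq(1,\iota_{ts}(a))\in K_t^2$. Distinct symbols $a$ give linearly independent vectors.

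Order each $\Sigma_t$ arbitrarily, and order $\mathcal X_T\triangleq\Sigma_1\times\dots\times\Sigma_T$ lexicographically. For $x\in\mathcal X_T$ and a set $e\subseteq[T]$ of erased positions, define the subspace

$$U_t(x,e)\triangleq\bigotimes_{s=t+1}^{T}L_s\subseteq\Sigma_t,\qquad L_s\triangleq\begin{cases}K_t^2&s\in e,\\ \operatorname{span}\{u_{ts}(x_s)\}&s\notin e.\end{cases}\tag{2}$$

It depends on $x$ only through the unerased symbols.

**Defn 4.** *The view of $x$ under $e$ is $w(x,e)\triangleq(T,e,w_1,\dots,w_T)$. Here $w_t$ is the set $\{x_t\}$ if $t\notin e$, and the coset $x_t+U_t(x,e)$ if $t\in e$.*

Let $\mathcal H$ have an orthonormal basis indexed by all views, for all $T$. With $\mu(e)\triangleq\eta^{|e|}(1-\eta)^{T-|e|}$, let $\rho_x\triangleq|\psi_x\rangle\langle\psi_x|$, where

$$|\psi_x\rangle\triangleq\sum_{e\subseteq[T]}\sqrt{\mu(e)}\,|w(x,e)\rangle.\tag{3}$$

Listing the *blocks* $\mathcal X_1,\mathcal X_2,\dots$ one after another identifies their union with $\mathbb N$.

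### 3.2 Threshold Measurements

Let $w=w(x,e)$, and first suppose that $\theta$ lies in the block of $x$. Go through the positions $t\notin e$ with $x_t\ne\theta_t$ in increasing order. Record $+1$ when $x_t>\theta_t$ and $-1$ otherwise. Extend the record by $+1$'s to an infinite sequence $v_1,v_2,\dots$, which depends only on $w$ and $\theta$. With $\lambda\triangleq\eta/(1-\eta)<1$, put

$$g_\theta(w)\triangleq(1-\lambda)\sum_{j\ge1}(-\lambda)^{j-1}v_j\in[-1,1].\tag{4}$$

The weights $(-\lambda)^{j}$ are the usual inverse of an erasure channel, as in population recovery [Dvir et al., 2012].

If $\theta$ is outside the block of $x$, then $c_\theta$ is constant on that block, and we put $g_\theta(w)\triangleq(1-2\eta)c_\theta(x)$. Finally, let

$$M^\theta_\pm\triangleq\sum_w\frac{1\pm g_\theta(w)}2|w\rangle\langle w|,\qquad\mathcal C_\eta\triangleq\{\mathcal M^\theta:\theta\in\mathbb N\cup\{\infty\}\}.$$

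Every concept is a post-processing of the measurement in the basis of views, so $\mathcal C_\eta$ is compatible.

### 3.3 The Learning Rule

**Defn 5.** *For views $w,w'$, the threshold $\operatorname{sep}(w,w')$ is defined as follows.*

- *If they belong to different blocks, it is the first element of the block of $w'$.*
- *Otherwise, let $s$ be the first position that is unerased in both and has $w_s\ne w'_s$. Suppose that $s$ exists and that $w_t\cap w'_t$ is a singleton $\{a_t\}$ for every $t<s$. Writing $w'_s=\{a_s\}$, it is the first element of the block that begins with $(a_1,\dots,a_s)$.*
- *In all remaining cases it is $1$.*

**Algorithm 1: Pair-and-Validate**

**Input:** $2m+m'$ training samples. **Output:** a concept in $\mathcal C_\eta$.

1. Measure every sample in the basis of views, obtaining pairs $(w^{(i)},y^{(i)})$.
2. Form the list $\Theta\triangleq\{1,\infty\}\cup\{\operatorname{sep}(w^{(2i-1)},w^{(2i)}):i\in[m]\}$.
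3. Return $\mathcal M^\theta$ for a $\theta\in\Theta$ that minimizes $\frac1{m'}\sum_{i>2m}\frac12\big(1-y^{(i)}g_\theta(w^{(i)})\big)$.

## 4 A LEARNABLE POVM CLASS THAT IS NOT ESTIMABLE

### 4.1 The Separation

**Theorem 1.** *For every $\eta\in(0,\frac12)$, the following hold.*

*(i) The pure states (3) and the commuting class $\mathcal C_\eta$ form an $\eta$-encoding of the thresholds on $\mathbb N$.*

*(ii) Alg. 1 learns $\mathcal C_\eta$ with sample complexity $O(\epsilon^{-2}\log\frac1{\epsilon\delta})$, where the constant is absolute.*

*(iii) For every $n$, every risk estimator on $n$ samples and every $T$, there is an $x\in\mathcal X_T$ such that, when $p$ is the point mass at $(x,+1)$,*

$$P\Big(\max_{\theta\in\mathcal X_T}|\hat l(\mathcal M^\theta)-l_p(\mathcal M^\theta)|<\tfrac12-\eta\Big)\le2^{1+nT-T^2}+2e^{-T\eta^n}.\tag{5}$$

*The right side tends to $0$ as $T\to\infty$. Hence $\mathcal C_\eta$ is not estimable.*

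**Remark 1.** *All risks lie in $[\eta,1-\eta]$, so the constant guess $\frac12$ has error at most $\frac12-\eta$. Part (iii) says that no estimator improves on it. Each block also gives a finite-dimensional separation. Since $\log_2|\mathcal X_T|\le T^32^{T(T-1)/2}$, estimation on $\mathcal X_T$ needs $\Omega(\log\log\log|\mathcal X_T|)$ samples for fixed $\eta$, while the bound in (ii) is independent of $T$.*

**Remark 2.** *[Magner and Padakandla, 2023] states that finite fat-shattering dimension gives uniform convergence of the denoised empirical risk. The class $\mathcal C_\eta$ is compatible, and its functions $f_{\mathcal M}$ have fat-shattering dimension at most $1$ at every scale. That statement therefore fails when the dimension is computed on the given features.*

**Remark 3.** *The separation comes from the overlap between feature states. It survives dephasing in the basis of views, because the learner measures in that basis and the estimator could dephase the samples itself. Thm. 1 thus also holds for classical features observed through a known noisy channel.*

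### 4.2 Proof of Theorem 1: Outline

For (i), the alternating weights in (4) cancel the effect of every mismatch between $x$ and $\theta$ after the first.

For (ii), one visible disagreement between two features makes the subspaces (2) intersect trivially at all earlier positions. Two samples that straddle an optimal threshold therefore produce a threshold between them with probability at least $\frac14$.

For (iii), some position is erased in all $n$ copies of a long feature. The shares at that position have a line in common, so the copies lie almost entirely in a subspace too small to identify the feature. The full proof is in Appendix A.

## 5 WHEN LEARNING IMPLIES ESTIMATION

### 5.1 Proper Learners and the Littlestone Dimension

The corrections described in Sec. 1 do converge when the following quantity vanishes. It is the sequential Rademacher complexity [Rakhlin et al., 2015] of the dual class. A *tree* of depth $k$ assigns a label to each sign string of length less than $k$.

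**Defn 6.** *For $\sigma$ uniform on $\{\pm1\}^k$, let*

$$\mathfrak R_k(\mathcal C)\triangleq\sup\ \mathbb E_\sigma\sup_{x\in\mathcal X}\Big|\frac1k\sum_{i=1}^k\sigma_if_{\sigma_{<i}}(x)\Big|,$$

*where the outer supremum is over trees of depth $k$ with labels in $\{f_{\mathcal M}:\mathcal M\in\mathcal C\}$.*

**Theorem 2.** *Let $\mathcal C$ be learnable with sample complexity $N$, for any family of feature states. If $\mathfrak R_k(\mathcal C)\le\epsilon/4$, then all risks can be estimated within $\epsilon$, with probability at least $1-\delta$, from*

$$2k\,N\big(\tfrac\epsilon{16},\tfrac\delta{4k}\big)+\big\lceil32\epsilon^{-2}\ln\tfrac4\delta\big\rceil$$

*samples. In particular, if $\mathfrak R_k(\mathcal C)\to0$, then $\mathcal C$ is learnable if and only if it is estimable.*

**Remark 4.** *Suppose $\operatorname{tr}M_+^2\le R^2$ throughout $\mathcal C$. Martingale differences are orthogonal in the Hilbert–Schmidt inner product, so $\mathfrak R_k(\mathcal C)\le(2R+1)/\sqrt k$. For such classes the two tasks are equivalent, with an overhead independent of the dimension.*

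A *restriction* of $\mathcal F$ is a subset of its functions, restricted to a subset of its domain. The Littlestone dimension is recalled in Appendix D.

**Corollary 1.** *Fix $\eta\in(0,\frac12)$ and $\mathcal F\subseteq\mathcal Y^{\mathcal X}$. The following are equivalent.*

*(a) $\mathcal F$ has finite Littlestone dimension.*

*(b) For every function $N$ there is a function $N'$ such that every $\eta$-encoding of a restriction of $\mathcal F$ that is learnable with sample complexity $N$ is estimable with sample complexity $N'$.*

Both statements are proved in Appendix B.

### 5.2 Improper Learners and Stabilizer Measurements

Let $\mathcal S_\nu$ be the class of POVMs with $M_+=|\psi\rangle\langle\psi|$, where $\psi$ is a stabilizer state on $\nu$ qubits. Let every $\nu$-qubit state be a feature. By Rem. 4, $\mathfrak R_k(\mathcal S_\nu)\le3/\sqrt k$. The next theorem therefore shows that properness is essential in Thm. 2.

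**Theorem 3.** *(i) $\mathcal S_\nu$ is improperly learnable from $\operatorname{poly}(1/\epsilon,\log(1/\delta))$ samples, independently of $\nu$. The operator $M_+$ that is returned is zero or the projector onto a stabilizer code.*

*(ii) For $\epsilon<\frac14$ and $\delta\le\frac12$, proper learning and estimation of $\mathcal S_\nu$ each require more than $\nu/2$ samples.*

The learner uses Bell difference sampling [Montanaro, 2017, Gross et al., 2021]. That tool gives testers whose sample size is independent of $\nu$. It also gives agnostic tomography algorithms, which output a state and whose sample size grows with $\nu$ [Chen et al., 2024]. To classify, a few stabilizers suffice, provided they exclude the eigenvectors on which the negative label dominates. The proof is in Appendix C.

## 6 CONCLUSION, FUTURE WORK

No choice of risk estimator makes uniform convergence necessary for learning POVM classes. For encoded Boolean classes, the Littlestone dimension determines whether proper learning always implies estimation.

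Two questions remain open. First, the features in Thm. 1 form a specific family of states, as the model allows. We do not know whether a *properly* learnable class can fail to be estimable when every state is a feature. By Thm. 2, such a class must have non-vanishing $\mathfrak R_k$. Second, we do not know the largest possible gap between the two tasks for finite classes.

# Supplementary Material

## A FULL PROOF OF THEOREM 1

Measuring $\psi_x$ in the basis of views gives $w(x,e)$ with $e\sim\mu$. Under $\mu$, each position is erased independently with probability $\eta$.

### A.1 The Measurements Encode Thresholds

We must show that $\mathbb E_e\,g_\theta(w(x,e))=(1-2\eta)c_\theta(x)$. This holds by definition if $\theta$ is outside the block of $x$. If $\theta=x$, then every $v_j$ is $+1$, and $g_\theta=\frac{1-\lambda}{1+\lambda}=1-2\eta$.

Otherwise, let $t$ be the first position with $x_t\ne\theta_t$. The sign of this mismatch is $c_\theta(x)$. Let $A$ be the expectation of (4) for the record formed from the positions after $t$. That record is independent of whether $t$ is erased.

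If $t$ is erased, the conditional expectation of $g_\theta$ is $A$. If it is not, the record is shifted by one place, and the conditional expectation is $(1-\lambda)c_\theta(x)-\lambda A$. Since $(1-\eta)\lambda=\eta$,

$$\mathbb E_e\,g_\theta=\eta A+(1-\eta)\big((1-\lambda)c_\theta(x)-\lambda A\big)=(1-2\eta)c_\theta(x).$$

This proves (i). By (1), it follows that

$$l_p(\mathcal M^\theta)=\eta+(1-2\eta)\,P(c_\theta(X)\ne Y).\tag{6}$$

### A.2 Two Features Reveal a Separating Threshold

**Lemma 1.** *Let $x<x'$, and let $w,w'$ be independent views of $x,x'$. Then $x<\operatorname{sep}(w,w')\le x'$ with probability at least $\frac14$.*

*Proof.* If the blocks differ, the conclusion always holds. Otherwise, let $s$ be the first position where $x$ and $x'$ differ, so that $x_s<x'_s$. Let $e,e'$ be the erased sets. With probability $(1-\eta)^2\ge\frac14$ we have $s\notin e\cup e'$. On this event, $s$ is the position selected in Defn. 5.

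Fix $t<s$. Both $w_t$ and $w'_t$ contain $x_t=x'_t$. If either is a singleton, then $w_t\cap w'_t=\{x_t\}$. Otherwise,

$$w_t\cap w'_t=x_t+\big(U_t(x,e)\cap U_t(x',e')\big).$$

The vectors $u_{ts}(x_s)$ and $u_{ts}(x'_s)$ form a basis of the tensor factor of $\Sigma_t$ indexed by $s$. Expanding that factor in this basis splits $\Sigma_t$ into a direct sum of two subspaces. By (2), one contains $U_t(x,e)$ and the other contains $U_t(x',e')$. So again $w_t\cap w'_t=\{x_t\}$.

Hence $\operatorname{sep}(w,w')$ is the first string that begins with $(x'_1,\dots,x'_s)$. This string exceeds $x$ and is at most $x'$. ∎

### A.3 Sample Complexity of Algorithm 1

Put

$$\alpha\triangleq\epsilon/4,\qquad m\triangleq\big\lceil64\epsilon^{-2}\ln\tfrac2\delta\big\rceil,\qquad m'\triangleq\big\lceil8\epsilon^{-2}\ln\tfrac{4(m+2)}\delta\big\rceil.$$

Fix $\theta^*$ whose risk is within $\alpha$ of the infimum. Call $\theta$ *close* if $P(c_\theta(X)\ne c_{\theta^*}(X))\le\alpha$. By (6), a close threshold has excess risk at most $2\alpha$.

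If $P(X<\theta^*)\le\alpha$, then $1$ is close. If $P(X\ge\theta^*)\le\alpha$, then $\infty$ is close. Otherwise, let $a$ be the largest integer with $P(a\le X<\theta^*)\ge\alpha$, and let $b$ be the smallest integer with $P(\theta^*\le X\le b)\ge\alpha$. By these choices, every $\theta$ with $a<\theta\le b$ is close.

A pair of samples has its first feature in $[a,\theta^*)$ and its second in $[\theta^*,b]$ with probability at least $\alpha^2$. By Lemma 1, each pair therefore yields a close threshold with probability at least $\alpha^2/4=\epsilon^2/64$. So $\Theta$ contains a close threshold with probability at least $1-\delta/2$.

The last $m'$ samples are independent of $\Theta$. For each fixed $\theta$, the summands in step 3 lie in $[0,1]$ and have mean $l_p(\mathcal M^\theta)$. By Hoeffding's inequality, the averages for all $\theta\in\Theta$ are within $\alpha$ of their means, except with probability at most $2(m+2)e^{-2m'\alpha^2}\le\delta/2$.

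When both events hold, the output has excess risk at most $4\alpha=\epsilon$. This proves (ii).

### A.4 Copies of One Feature Do Not Identify It

**Lemma 2.** *If $e_1,\dots,e_n\subseteq[T]$ have a common element, then every nonempty fibre of the map $x\mapsto(w(x,e_1),\dots,w(x,e_n))$ on $\mathcal X_T$ has at least $2^{T^2}$ elements.*

*Proof.* Let $t$ be a common element, fix $x$, and put $h\triangleq\bigotimes_{s>t}u_{ts}(x_s)$, with $h=1$ if $t=T$. Then $h\ne0$, and $h\in U_t(x,e_i)$ for every $i$.

Replace $x_t$ by $x_t+\beta h$, for any $\beta\in K_t$. No unerased symbol changes, so none of the subspaces $U_r(x,e_i)$, $r\in[T]$, changes. The components of the views at positions other than $t$ are therefore unchanged. The cosets at position $t$ are unchanged because $h\in U_t(x,e_i)$. This gives $|K_t|\ge2^{T^2}$ features with the same $n$ views. ∎

Let $\Pi$ project onto the span of the vectors $|w(x,e_1)\rangle\otimes\dots\otimes|w(x,e_n)\rangle$ with $x\in\mathcal X_T$ and $\bigcap_ie_i\ne\emptyset$. There are at most $2^{nT}$ tuples $(e_1,\dots,e_n)$, so Lemma 2 gives

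$$\operatorname{tr}\Pi\le2^{nT-T^2}|\mathcal X_T|.$$

Let $\Psi_x\triangleq\psi_x^{\otimes n}$. A view records its erased set, so

$$\|(I-\Pi)\Psi_x\|^2=P\Big(\bigcap_ie_i=\emptyset\Big)=(1-\eta^n)^T\le e^{-T\eta^n}.$$

Let $\{D_x:x\in\mathcal X_T\}$ be any POVM on $\mathcal H^{\otimes n}$. Since $0\le D_x\le I$,

$$\|D_x^{1/2}\Psi_x\|^2\le2\|D_x^{1/2}\Pi\Psi_x\|^2+2\|(I-\Pi)\Psi_x\|^2\le2\operatorname{tr}(\Pi D_x\Pi)+2e^{-T\eta^n}.$$

Averaging over $x$ gives

$$\frac1{|\mathcal X_T|}\sum_x\langle\Psi_x|D_x|\Psi_x\rangle\le2^{1+nT-T^2}+2e^{-T\eta^n}.\tag{7}$$

Now let $p$ be the point mass at $(x,+1)$. The training set is $\Psi_x$ with constant labels. By (6), the risk of $\mathcal M^\theta$ is $\eta$ for $\theta\le x$ and $1-\eta$ for $\theta>x$.

Given a risk estimator, output the largest $\theta\in\mathcal X_T$ with $\hat l(\mathcal M^\theta)<\frac12$, or a fixed element if there is none. This defines a POVM $\{D_x\}$, and its outcome is $x$ whenever the event in (5) occurs. By (7), the bound (5) holds for some $x$. This proves (iii). ∎

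## B PROOFS OF THEOREM 2 AND COROLLARY 1

### B.1 Online Choice of Distributions

Let $\mathcal G\triangleq\{\frac12(f_{\mathcal M}-f_{\mathcal M'}):\mathcal M,\mathcal M'\in\mathcal C\}$. The next lemma is an instance of the relaxation method of [Rakhlin et al., 2012]. We include a proof because we need finitely supported distributions.

**Lemma 3.** *For every $\kappa>0$ there is a rule that chooses a finitely supported distribution $q_i$ on $\mathcal X\times\mathcal Y$, given $g_1,\dots,g_{i-1}$, such that for all $g_1,\dots,g_k\in\mathcal G$ and all $p$,*

$$\frac1k\sum_{i=1}^k\langle p-q_i,g_i\rangle\le2\mathfrak R_k(\mathcal C)+\kappa.$$

*Proof.* For bounded $G:\mathcal X\to\mathbb R$, let

$$V_j(G)\triangleq\sup\ \mathbb E_\sigma\Big\|G+2\sum_{r=1}^j\sigma_rg_{\sigma_{<r}}\Big\|_\infty,$$

where the supremum is over trees of depth $j$ with labels in $\mathcal G$. Each $V_j$ is convex, and $V_0=\|\cdot\|_\infty$. The triangle inequality gives $V_k(0)\le2k\mathfrak R_k(\mathcal C)$. Joining two trees under a root labeled $g\in\mathcal G$ gives

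$$V_{j+1}(G)\ge\tfrac12\big(V_j(G+2g)+V_j(G-2g)\big).$$

In round $i$, put $G=g_1+\dots+g_{i-1}$ and $j=k-i$. Choose a tree and pairs $(x_\sigma,y_\sigma)$, $\sigma\in\{\pm1\}^j$, such that

$$\mathbb E_\sigma\Big\{y_\sigma\Big(G+2\sum_{r=1}^j\sigma_rg_{\sigma_{<r}}\Big)(x_\sigma)\Big\}\ge V_j(G)-\kappa.$$

Let $q_i$ be the distribution of $(x_\sigma,y_\sigma)$. The same tree and pairs show that $V_j(G-g)\ge V_j(G)-\kappa-\langle q_i,g\rangle$. Hence, for every $g\in\mathcal G$,

$$\begin{aligned}V_j(G+g)-\langle q_i,g\rangle&\le V_j(G+g)+V_j(G-g)-V_j(G)+\kappa\\&\le\tfrac12\big(V_j(G+2g)+V_j(G-2g)\big)+\kappa\\&\le V_{j+1}(G)+\kappa.\end{aligned}$$

The middle step uses convexity in the form $V_j(G\pm g)\le\frac12\big(V_j(G)+V_j(G\pm2g)\big)$. Taking $g=g_i$ and summing over $i$ gives

$$\Big\|\sum_ig_i\Big\|_\infty-\sum_i\langle q_i,g_i\rangle\le V_k(0)+k\kappa.$$

The lemma follows because $\sum_i\langle p,g_i\rangle\le\|\sum_ig_i\|_\infty$. ∎

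### B.2 The Estimator of Theorem 2

Write $\|p-q\|_{\mathcal G}\triangleq\sup_{g\in\mathcal G}\langle p-q,g\rangle$. This is a seminorm, since $\mathcal G=-\mathcal G$. Run the rule of Lemma 3 with $\kappa=\epsilon/8$.

In round $i$, let $p_i$ be the equal mixture of $p$ and of $q_i$ with its labels flipped. Since $q_i$ and the states $\rho_x$ are known, a sample from $p_i$ costs at most one sample from $p$. By (1),

$$l_{p_i}(\mathcal M)=\tfrac12-\tfrac14\langle p-q_i,f_{\mathcal M}\rangle.$$

Run the learner with parameters $(\frac\epsilon{16},\frac\delta{4k})$ on fresh samples from $p_i$, obtaining $\mathcal M_i$. Run it again on fresh samples from $p_i$ with all labels flipped, obtaining $\mathcal M'_i$. Set $g_i\triangleq\frac12(f_{\mathcal M_i}-f_{\mathcal M'_i})$. This lies in $\mathcal G$ because the learner is proper.

With probability at least $1-\delta/2$, all $2k$ runs succeed. Then $\mathcal M_i$ maximizes and $\mathcal M'_i$ minimizes $\langle p-q_i,f_{\mathcal M}\rangle$, each to within $\epsilon/4$. Thus $\langle p-q_i,g_i\rangle\ge\|p-q_i\|_{\mathcal G}-\epsilon/4$. For $\bar q\triangleq\frac1k\sum_iq_i$, Lemma 3 gives

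$$\|p-\bar q\|_{\mathcal G}\le\frac1k\sum_i\|p-q_i\|_{\mathcal G}\le\frac\epsilon2+\frac\epsilon8+\frac\epsilon4=\frac{7\epsilon}8.$$

Fix $\mathcal M_0\in\mathcal C$ and apply it to the remaining samples. By Hoeffding's inequality, its empirical risk $\hat l_0$ is within $\epsilon/8$ of $l_p(\mathcal M_0)$ with probability at least $1-\delta/2$. Output

$$\hat l(\mathcal M)\triangleq\hat l_0+l_{\bar q}(\mathcal M)-l_{\bar q}(\mathcal M_0).$$

By (1),

$$\hat l(\mathcal M)-l_p(\mathcal M)=\big(\hat l_0-l_p(\mathcal M_0)\big)+\big\langle p-\bar q,\tfrac12(f_{\mathcal M}-f_{\mathcal M_0})\big\rangle.$$

This has absolute value at most $\epsilon$ for every $\mathcal M\in\mathcal C$. ∎

### B.3 Proof of Corollary 1

Assume (a). The pattern in Fact 1 is preserved when points and functions are exchanged and both orders are reversed. So the dual class of $\mathcal F$ has finite Littlestone dimension $d^*$, and the dual of every restriction has dimension at most $d^*$.

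In an $\eta$-encoding, $f_{\mathcal M^c}=(1-2\eta)c$. Fact 2, applied to the dual class, bounds $\mathfrak R_k$ by a quantity that depends only on $d^*$ and $k$ and tends to $0$. Thm. 2 now gives (b).

Assume (a) fails. Apply Fact 1 with $m=|\mathcal X_T|+1$ and discard the last point. This shows that the thresholds on $\mathcal X_T$, including $c_\infty$, form a restriction of $\mathcal F$ for every $T$. Encode them as in Sec. 3.

The argument of Sec. A.3 applies to a single block, with $1$ read as its first element. It gives one sample complexity $N$ for all $T$. By (5), no single $N'$ serves for all $T$. So (b) fails. ∎

## C PROOF OF THEOREM 3

Let $\rho_y\triangleq\mathbb E_p\{\mathbb 1_{\{Y=y\}}\rho_X\}$ for $y\in\mathcal Y$, and let $\Delta\triangleq\rho_+-\rho_-$. The POVM with $M_+=E$ has risk $\operatorname{tr}\rho_+-\operatorname{tr}(E\Delta)$, so the learner must make $\operatorname{tr}(E\Delta)$ large.

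### C.1 Bell Difference Sampling

Let $W_a$, $a\in\mathbb F_2^{2\nu}$, be the Hermitian Pauli operators, with $W_aW_b=(-1)^{[a,b]}W_bW_a$. Let $\Phi$ be the standard maximally entangled state. The Bell vector $(W_z\otimes I)|\Phi\rangle$ is an eigenvector of $W_a\otimes W_a$ with eigenvalue $\tau_a(-1)^{[a,z]}$, where the sign $\tau_a$ is defined by $W_a^{\mathsf T}=\tau_aW_a$.

Given four samples, measure the first two and the last two in the Bell basis. Let $b$ be the sum of the two outcomes. Let $Q_y(b)$ be the probability that all four labels equal $y$ and the sum is $b$. The eigenvalue relation gives

$$\sum_b(-1)^{[a,b]}Q_y(b)=(\operatorname{tr}\rho_yW_a)^4.$$

Put $\pi_y(b)\triangleq2^{-\nu}\operatorname{tr}(\rho_yW_b\rho_yW_b)\ge0$. Expanding $\rho_y$ in the Pauli basis gives $\sum_b(-1)^{[a,b]}\pi_y(b)=(\operatorname{tr}\rho_yW_a)^2$. Hence $Q_y$ is the convolution $\pi_y*\pi_y$.

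Fix a stabilizer state $\psi$. Its stabilizer group is $\{S_b:b\in L\}$, where $S_b=\pm W_b$ and $L$ is a subspace with $2^\nu$ elements. There is an orthonormal basis $\{|\chi\rangle\}$, indexed by the characters of $L$, with $S_b|\chi\rangle=\chi(b)|\chi\rangle$. The trivial character $1$ corresponds to $\psi$.

**Lemma 4.** *Fix $y$ and a character $\xi\ne1$. Write $\rho=\rho_y$ in this basis, and let $L^\pm\triangleq\{b\in L:\xi(b)=\pm1\}$. Then $Q_y(L^-)\ge\frac12(\rho_{11}-\rho_{\xi\xi})^4$.*

*Proof.* For $b\in L$ we have $\pi_y(b)=2^{-\nu}\sum_{\chi,\chi'}|\rho_{\chi\chi'}|^2\chi(b)\chi'(b)$. Orthogonality of characters gives

$$\pi_y(L^+)+\pi_y(L^-)=\sum_\chi\rho_{\chi\chi}^2,\qquad\pi_y(L^+)-\pi_y(L^-)=\sum_\chi|\rho_{\chi,\xi\chi}|^2.$$

Positivity of $\rho$ gives $|\rho_{\chi,\xi\chi}|^2\le\rho_{\chi\chi}\rho_{\xi\chi,\xi\chi}$. Therefore

$$\pi_y(L^+)\ge\pi_y(L^-)\ge\frac14\sum_\chi(\rho_{\chi\chi}-\rho_{\xi\chi,\xi\chi})^2\ge\frac12(\rho_{11}-\rho_{\xi\xi})^2,$$

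where the last step keeps the terms $\chi=1$ and $\chi=\xi$. Since $\pi_y\ge0$ and $L^++L^-=L^-$, we have $Q_y(L^-)\ge2\pi_y(L^+)\pi_y(L^-)$. ∎

### C.2 The Improper Learner

Put $\alpha\triangleq\epsilon/2$ and $m\triangleq\lceil32\alpha^{-4}\ln\frac2{\alpha\delta}\rceil$. From $m$ groups of four samples, obtain $b_1,\dots,b_m$ as above.

The candidates are $E=0$ and all projectors $\prod_{i\in J}\frac12(I\pm W_{b_i})$. Here the signs are arbitrary, and $J\subseteq[m]$ indexes pairwise commuting operators. There are at most $3^m+1$ candidates.

Let $\psi$ be an optimal concept. Its value is $\langle\psi|\Delta|\psi\rangle=\Delta_{11}$. We claim that, with probability at least $1-\delta/2$, some candidate has $\operatorname{tr}(E\Delta)\ge\Delta_{11}-\alpha$.

If $\Delta_{11}\le\alpha$, take $E=0$. Otherwise, consider the candidate

$$E^*\triangleq\prod_{i:\,b_i\in L}\tfrac12(I+S_{b_i})=\sum_{\xi\text{ survives}}|\xi\rangle\langle\xi|,$$

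where $\xi$ *survives* if $\xi(b_i)=1$ for every $b_i\in L$. The trivial character always survives.

Suppose $\Delta_{\xi\xi}<0$. Then $\Delta_{11}-\Delta_{\xi\xi}>\alpha$, so $|(\rho_y)_{11}-(\rho_y)_{\xi\xi}|\ge\alpha/2$ for some $y$. By Lemma 4, each group eliminates $\xi$ with probability at least $\alpha^4/32$. So $\xi$ survives with probability at most $\alpha\delta/2$.

Since $\sum_\xi|\Delta_{\xi\xi}|\le1$, the surviving negative diagonal entries have expected total magnitude at most $\alpha\delta/2$. By Markov's inequality, this total exceeds $\alpha$ with probability at most $\delta/2$. This proves the claim.

The probability that a candidate $E$ classifies a sample correctly is the expectation of a projector on the labeled sample. That projector acts as $E$ when the label is $+1$ and as $I-E$ when the label is $-1$. Apply Fact 3 to these projectors on fresh samples, with accuracy $\alpha$ and failure probability $\delta/2$.

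The selected candidate has risk at most $\inf_{\mathcal S_\nu}l_p+\epsilon$ with probability at least $1-\delta$. The number of samples is polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$. This proves (i).

### C.3 The Lower Bound

Let $p$ be the point mass at $(\psi,+1)$, for a uniformly random stabilizer state $\psi$. The concept $\psi$ has risk $0$. By Fact 4, every other concept has risk at least $\frac12$. So a successful proper learner or estimator with $\epsilon<\frac14$ identifies $\psi$.

For any POVM $\{D_\psi\}$ on $n$ copies, $\sum_\psi\langle\psi^{\otimes n}|D_\psi|\psi^{\otimes n}\rangle\le\sum_\psi\operatorname{tr}D_\psi=2^{n\nu}$. By Fact 4, the probability of identifying $\psi$ is therefore at most $2^{n\nu-\nu(\nu+3)/2}$. This is less than $\frac12$ when $n\le\nu/2$, which proves (ii). ∎

## D CITED RESULTS

The *Littlestone dimension* of $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is the supremum of the depths $d$ of trees with labels in $\mathcal X$ that have the following property. For every $\sigma\in\{\pm1\}^d$, some $c\in\mathcal F$ satisfies $c(x_{\sigma_{<i}})=\sigma_i$ for all $i$. The *dual class* consists of the functions $c\mapsto c(x)$ on $\mathcal F$, for $x\in\mathcal X$.

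**Fact 1** (Shelah and Hodges; see [Alon et al., 2019]). *$\mathcal F$ has infinite Littlestone dimension if and only if, for every $m$, there are $x_1,\dots,x_m\in\mathcal X$ and $c_1,\dots,c_m\in\mathcal F$ with $c_j(x_i)=+1$ exactly when $i\ge j$.*

**Fact 2** ([Ben-David et al., 2009, Rakhlin et al., 2015]). *If $\mathcal F$ has Littlestone dimension $d$, then every tree of depth $k$ with labels in $\mathcal X$ satisfies*

$$\mathbb E_\sigma\sup_{c\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\sigma_ic(x_{\sigma_{<i}})\Big|\le\sqrt{\frac{2\ln\big(2(k+1)^d\big)}k}.$$

**Fact 3** ([Fanizza et al., 2024, Thm. 1], based on [Bădescu and O'Donnell, 2021, Thm. 1.1]). *Let $P_1,\dots,P_r$ be known projectors and $\omega$ an unknown state. There is a measurement on $\operatorname{poly}(\log r,1/\alpha,\log(1/\delta))$ copies of $\omega$, independently of the dimension, that outputs $j$ with $\operatorname{tr}(\omega P_j)\ge\max_i\operatorname{tr}(\omega P_i)-\alpha$ with probability at least $1-\delta$.*

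**Fact 4** ([Aaronson and Gottesman, 2004]). *There are $2^\nu\prod_{j=1}^\nu(2^j+1)\ge2^{\nu(\nu+3)/2}$ stabilizer states on $\nu$ qubits. Any two distinct ones satisfy $|\langle\phi|\psi\rangle|^2\le\frac12$.*
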